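# Size-constrained graph partitioning polytope: Facets without short branch-and-cut proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of deriving known facets of the size-constrained graph partitioning polytope by branch-and-cut, allowing arbitrary integer disjunctions and split cuts in the edge variables. Fix the maximum subset size $F$, and let a node set $Q$ and its complement each have at least $q$ nodes, with $q$ large. We prove that the upper general clique inequality on $Q$ requires $2^{q^{\varepsilon}}$ steps, for some $\varepsilon=\varepsilon(F)>0$. The only exceptions occur when $F$ divides $|Q|$, or $F$ is even and $|Q|\equiv\pm1 \pmod F$; then polynomially many steps suffice. The lower bound persists if one starts from the column generation relaxation. Likewise, proving that $n$ nodes cannot be divided into triangles, for large $n$ not divisible by 3, takes $2^{n^{\varepsilon}}$ steps. For the edge formulation and explicit parameter ranges, we obtain similar bounds for the 2-partition and lower general clique inequalities.

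---

Özsoy and Labbé [16] establish that several classes of inequalities define facets of the size-constrained graph partitioning polytope $\mathcal P^{lu}$. Such inequalities are collected in order to be given to a branch-and-cut algorithm. Since the algorithm has general-purpose tools of its own, one wants to know whether it could have derived them cheaply itself. For perfect matchings it could, since each blossom inequality is one rounding step away from the formulation. The upper general clique inequalities of [16] extend the blossom inequalities from pairs to larger subsets, and their validity is equally evident.

In this paper, we show that they behave very differently. For fixed size bounds, and a node set that is large and has a large complement, Theorem 4.1 determines exactly when they have polynomial proofs. In all other cases it gives a lower bound of the form $2^{q^\varepsilon}$. This bound holds even if the column generation relaxation and all valid inequalities on few nodes are supplied for free. Theorem 4.2 treats the underlying divisibility statement.

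Theorem 5.1 gives a similar bound for the 2-partition inequalities of the clique partitioning polytope when $|S|$ and $|T|-|S|$ are both large. Theorem 6.1 does so for the facet defining lower general clique inequalities of the $k$-way equi-partition polytope, when the subset size is fixed and tight partitions have many subsets of both possible kinds. Throughout, branching and cutting take place in the edge variables. The exponents $\varepsilon$ are very small, and we do not optimize them.

## 1 Branch-and-cut proofs

Let $(V,E)$ be the complete graph on $n$ nodes. We identify a partition with its characteristic vector $w$, where $w_e=1$ if both ends of $e$ lie in the same subset. An *sc-partition* has all subset sizes between $F_L$ and $F_U$, and $\mathcal P^{lu}$ is the convex hull of the sc-partitions of $V$. For $F_L=1$ and $F_U=n$ this is the clique partitioning polytope $\mathcal P(n)$. For $F_L=F_U=n/k$ it is the $k$-way equi-partition polytope $\mathcal P^{k-way}(n,k)$.

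The sc-partitions are the integer solutions of the edge formulation
$$0\le w_e\le1,\qquad w_{uv}+w_{uv'}-w_{vv'}\le1,\qquad F_L-1\le w(\delta(u))\le F_U-1. \tag{1.1}$$
We call $w(\delta(u))$ the *degree* of $w$ at $u$. Column generation, as used by Mehrotra and Trick [14] and by Ji and Mitchell [12], works with
$$\mathcal R=\Big\{\sum_C\mu_C\chi^{E(C)}:\ \mu\ge0,\ \sum_{C\ni v}\mu_C=1\ \ \forall v\in V\Big\}, \tag{1.2}$$
where $C$ ranges over the subsets of permitted size. Every point of $\mathcal R$ satisfies (1.1). A valid inequality for $\mathcal P^{lu}$ is *$h$-local* if it only involves edges among at most $h$ nodes. The $h$-local inequalities are equivalent to a finite subsystem.

A *refutation* of a linear system in $w$ is a binary tree of the following kind. At each inner node we choose $a\in\mathbb Z^E$ and $b\in\mathbb Z$, and add $a^Tw\le b$ to one child and $a^Tw\ge b+1$ to the other. At each leaf the accumulated system must have no real solution. The *size* is the number of leaves. A *proof* of an integer inequality $a^Tw\le b$ from a system is a refutation of the system together with $a^Tw\ge b+1$.

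These are the stabbing planes proofs of Beame et al. [1], and they cover branch-and-cut with split cuts, including Chvátal–Gomory and Gomory mixed-integer cuts. Indeed, given a split cut $a^Tw\le b$ with $a$ integer, we may branch on $a^Tw\le\lfloor b\rfloor$ and close the other child with the two leaves of the split. A run with $t$ leaves and $t'$ cuts thus gives a proof of size $t+2t'$.

Chvátal, Cook and Hartmann [4] study the length of cutting-plane proofs for combinatorial polytopes. Exponential lower bounds for compact systems are proved by Pudlák [17] and Garg et al. [8] for Chvátal–Gomory cuts, by Dash [6] for split cuts, and by Gläser and Pfetsch [9] for the proofs above. Modular counting, in contrast, is known as a strength of these methods: inconsistent linear systems over a fixed finite field have refutations of quasi-polynomial size [1, 5, 7]. To our knowledge, no superpolynomial bound was known for deriving any of the facets considered here.

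The cited lower bounds divide the variables between two parties. That approach seems unsuited to (1.1), because every clique is connected by the edges of one of the parties, so together they can count the cliques. We instead write $w$ as a sum of many integer vectors with overlapping supports.

## 2 Gadgets and threads

In this section, we construct a large family of integer vectors that are hard to distinguish from partitions.

**Definition 2.1.** A *gadget* has an arity $g\ge2$, an even length $L\ge2$, and two disjoint node sets: a *cell* $K$ and a possibly empty *packet* $P$. Take disjoint copies $K_1,P_1,\dots,K_g,P_g$ and let $W=K_1\cup\dots\cup K_g$. The gadget specifies

- a partition $z$ of $K$, whose $g$ copies form a partition $y_{L+1}$ of $W$;
- vectors $u_1,\dots,u_g\in\mathbb Z^{E(K\cup P)}$, each restricting to a partition of $P$;
- partitions $y_1,\dots,y_L$ of $W$, and a partition $y^*$ of $W\cup P_1\cup\dots\cup P_g$.

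All these partitions have subsets of at most $F_U$ nodes. Writing $u_i'$ for the copy of $u_i$ on $K_i\cup P_i$, we require
$$y^*=y_{L+1}+\sum_{i=1}^g u_i'+\sum_{j\le L,\ j\text{ odd}}(y_j-y_{j+1}). \tag{2.1}$$

The $u_i$ should be thought of as defects, which the odd-numbered differences repair. The differences numbered $j,\dots,L$ also have a legitimate use without any defect: they turn $y_{L+1}$ into $y_j$.

Fix a gadget. Throughout, $h\equiv1\pmod g$ is sufficiently large in terms of the gadget. Put
$$A=4(g+L),\qquad \sigma_0=h,\qquad \kappa_j=\sigma_j^A,\qquad \sigma_{j+1}=\kappa_j^A,\qquad N=\kappa_L^A.$$
A *placement* consists of $N$ cells and $h$ packets in $V$, all disjoint, and a partition of the remaining nodes into subsets of permitted size. Let $w^0$ be this partition plus a copy of $z$ on every cell.

For each *level* $j=0,\dots,L$ take a set $\Sigma_j$ of $\sigma_j$ *slots*.

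- The slots of level 0 are the packet numbers $1,\dots,h$, and take values in $\Omega_0=\{1,\dots,N\}$. Slot $v$ *carries* the vector $u_i$ with $i\equiv v \pmod g$. Let $u[v,i]$ be the copy of the vector carried by $v$ on packet $v$ and cell $i$.
- The slots of a level $j\ge1$ take values in $\Omega_j=\{1,\dots,N\}^g$. We call $\lfloor\sigma_j/2\rfloor$ of them *active* and the others *idle*. These are the two *types*.

Let $\mathcal B$ be the set of tuples $(v_1,\dots,v_g)$ of distinct slots of level 0 such that the vector carried by $v_i$ equals $u_i$. If fewer than $(h-1)/g$ disjoint tuples have been chosen, every unused slot belongs to a further tuple disjoint from them.

An *input* is $x=(x_0,\dots,x_L)$ with $x_j\in\Omega_j^{\Sigma_j}$. It defines the integer vector
$$w(x)=w^0+\sum_{v\in\Sigma_0}u[v,x_0(v)]+\sum_{j=1}^L\ \sum_{s\in\Sigma_j\text{ active}}(y_j-y_{j+1})[x_j(s)]. \tag{2.2}$$
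Here $[\mathbf i]$ denotes the copy on the cells $i_1,\dots,i_g$, taken to be zero if two of them coincide. Every linear function of $w(x)$ has the form $f_0(x_0)+\dots+f_L(x_L)$. An input is *clean* if the $g\sigma_L$ cell numbers in $x_L$ are distinct.

A *thread* has a value $\mathbf i=(i_1,\dots,i_g)$ and is of one of two kinds.

- A *rooted thread* consists of a tuple $(v_1,\dots,v_g)\in\mathcal B$ and one slot on each level $1,\dots,L$, active exactly on the odd levels.
- A *decoy thread* consists of one slot on each level $j_0,\dots,L$, for some $j_0\ge1$. All are active, except possibly the first.

An input *obeys* a thread if the thread's slots on positive levels have value $\mathbf i$ and, in the rooted case, $x_0(v_l)=i_l$ for all $l$. A *record* $\rho$ is a set of threads with disjoint slots. We write $I_j(\rho)$ for its slots on level $j$, and call the other slots *free*.

Every thread reaches level $L$. Hence, if a clean input obeys a record, each thread uses $g$ distinct cells and different threads use disjoint cells. In (2.2), the terms of a rooted thread turn the copy of $y_{L+1}$ on its cells into $y^*$. Those of a decoy thread turn it into $y_{j_0}$ or $y_{j_0+1}$.

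Let $Y\subseteq\Omega_j^{\Sigma_j}$ be nonempty and constant on $I\subseteq\Sigma_j$. Its *deficiency* is
$$d(Y,I)=\log_{\kappa_j}\big(|\Omega_j|^{\sigma_j-|I|}/|Y|\big)\ \ge0.$$
It is *$\lambda$-spread* outside $I$ if, for every $J\subseteq\Sigma_j-I$, each assignment to $J$ occurs in at most a fraction $(\lambda/|\Omega_j|)^{|J|}$ of $Y$. Three facts are immediate.

- **(D-1)** Keeping at least a fraction $1/\gamma$ of $Y$ adds at most $\log_{\kappa_j}\gamma$ to the deficiency and multiplies the spread parameter by at most $\gamma$.
- **(D-2)** Fixing further slots at their most frequent assignment, and adding them to $I$, does not increase the deficiency.
- **(D-3)** If $Y$ is not $\kappa_j$-spread, we can fix a nonempty set $J$ of further slots so that the deficiency drops by at least $|J|$. Repeating this ends with a $\kappa_j$-spread set.

A *box* $(\rho,X)$ is a record together with a nonempty product $X=X_0\times\dots\times X_L$ of clean inputs obeying it. Its *weight* is
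$$\Phi=\tfrac12|\rho|+\sum_{j=0}^L d(X_j,I_j(\rho)).$$
The box is *regular* if each $X_j$ is $2\kappa_j$-spread outside $I_j(\rho)$. It is *admissible* if each $X_j$ is $\kappa_j^2$-spread there and $\Phi\le h/(4g)$. A box $(\rho',X')$ *refines* $(\rho,X)$ if $\rho'\supseteq\rho$ and $X'\subseteq X$.

An inequality is *harmless* if every admissible box contains an input $x$ for which $w(x)$ satisfies it.

**Lemma 2.1.** *Suppose that $F_L=1$, or that $\mathcal P^{lu}\ne\emptyset$ and $n\ge F_Uh+F_U^2$. Then every $h$-local inequality is harmless.*

*Proof.* Let $U$ be the set of at most $h$ nodes involved, and draw $x$ uniformly from an admissible box. The probability that some free slot names a cell meeting $U$ is at most $\sum_j\sigma_j\,gh\,\kappa_j^2/N<1$. Choose $x$ for which this does not happen.

On $E(U)$, the free slots of positive levels contribute nothing. A free slot of level 0 contributes only a partition of its packet. The vector $w^0$ and the threads together give a partition of all the other nodes. So $w(x)$ restricts to a partition of $U$ into subsets of at most $F_U$ nodes.

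It remains to extend this to an sc-partition. If $F_L=1$, add singletons. Otherwise fill each subset up to $F_U$ nodes. The number of nodes left is a multiple of $F_U$ if $F_L=F_U$. If $F_L<F_U$, it is at least $F_U^2$, and hence a sum of terms $F_U$ and $F_U-1$. □

## 3 The lower bound

This section proves that harmless inequalities have no short refutation. The use of fixed and spread coordinates follows Göös, Pitassi and Watson [10]. Garg et al. [8] apply it to half-spaces after deleting small error sets, and we do the same. Lemma 3.1 is a second-moment form of the sunflower argument of Lovett et al. [13]. Levels 0 and 1 resemble the problem of telling matchings from odd cuts, treated by Cavalar et al. [2]. As in [9], general branching costs a square root in the exponent.

Put $\theta=2/A$. Then $\log_{\kappa_j}(4\sigma_j)\le\theta$ and $\theta(g+L)=\frac12$.

An *order* is a set of triples (label, type, value) with distinct labels and with values in $\{1,\dots,N\}^g$. Given a record, an element $y\in\Omega_j^{\Sigma_j}$ *fills* an order if there are distinct free slots, one for each triple, that have the stated type and on which $y$ has the stated value.

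**Lemma 3.1.** *Let $j\ge1$, and let $Y\subseteq\Omega_j^{\Sigma_j}$ be constant on $I=I_j(\rho)$, with $|I|\le h$ and $d(Y,I)\le h$. Let $o$ be a random order with labels in a set of size $p\le(2\sigma_{j-1})^g$. Suppose that, with $\lambda=(2\kappa_{j-1}^2)^g$,*
$$\Pr[o'\subseteq o]\le(\lambda/N^g)^{|o'|}\qquad\text{for every order }o'. \tag{3.1}$$
*Then some element of $Y$ fills some order in the support of $o$.*

*Proof.* Let $m=2\lambda p$. For each of $h^2$ rounds, each label and each type, reserve a separate group of $m$ free slots of that type. There is room, since $h^2pm\le2h^2\kappa_{j-1}^{3g}$ and $\sigma_j\ge\kappa_{j-1}^{4g+4}$. Give the free slots independent uniform values.

Consider one round. For a triple $e$, let $\xi_e$ be $N^g/m$ times the number of slots in its group that have its value. Put $Z=\mathbb E_o\prod_{e\in o}\xi_e$, so that $\mathbb EZ=1$. For two triples with the same group, $\mathbb E\,\xi_e\xi_{e'}$ is at most $1+N^g/m$ if $e=e'$, and at most 1 otherwise. With $\tilde o$ an independent copy of $o$, we obtain
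$$\mathbb EZ^2\le\mathbb E_o\sum_{o'\subseteq o}(N^g/m)^{|o'|}\Pr[o'\subseteq\tilde o]\le(1+\lambda/m)^p<2.$$
Hence $Z>0$ with probability at least $\frac12$, and in that event some order is filled.

All rounds fail with probability at most $2^{-h^2}$. The set $Y$ has probability at least $\kappa_j^{-h}$, which is larger. □

Now fix an admissible box. We define the *orders of* an element $x\in X_j$ as follows.

- For $1\le j<L$, choose any set of free slots. Each chosen slot $s$ gives a triple with label $s$, an arbitrary type and value $x(s)$.
- For $j=0$, choose any family of disjoint tuples of $\mathcal B$ made of free slots. Each chosen tuple gives a triple labelled by it, with active type and value $(x(v_1),\dots,x(v_g))$.

Define $X_j''\subseteq X_j'\subseteq X_j$ by descending induction, starting from $X_L'=X_L$. An element of $X_j'$ belongs to $X_j''$ if, for every set $J$ of free slots, at least a fraction $(4\sigma_j|\Omega_j|)^{-|J|}$ of $X_j'$ agrees with it on $J$. An element of $X_{j-1}$ belongs to $X_{j-1}'$ if each of its orders is filled by some element of $X_j''$.

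**Lemma 3.2.** *For every $j$, $|X_j'|\ge|X_j|/2$ and $|X_j''|\ge|X_j'|/2$.*

*Proof.* The fraction of $X_j'$ outside $X_j''$ is at most $\sum_{J\ne\emptyset}(4\sigma_j)^{-|J|}\le e^{1/4}-1<\frac12$.

Suppose that the first bound holds for $j$ but not for $j-1$. Then $X_{j-1}-X_{j-1}'$ is $2\kappa_{j-1}^2$-spread. For each of its elements, select an order that no element of $X_j''$ fills. The order selected for a uniformly random element satisfies (3.1); on level 0 we use that the tuples of an order are disjoint. This contradicts Lemma 3.1 with $Y=X_j''$. □

The next lemma shows that any slot can be brought into a thread at constant cost.

**Lemma 3.3.** *Let $s$ be a slot. Every admissible box of weight $\Phi$ has a regular refinement of weight at most $\Phi+2(L+1)$ in which $s$ belongs to a thread.*

*Proof.* We treat the levels in increasing order. Let $a_j$ count the new threads started on level $j$.

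On level 0 begin with $X_0'$. If $s$ is a free slot of this level, fix it by (D-2). Then apply (D-3) until the set is $\kappa_0$-spread. After each of these fixings, cover the newly fixed slots by new disjoint tuples of $\mathcal B$, at most one tuple per slot, and fix the other slots of these tuples by (D-2). Each tuple starts a rooted thread.

Since deficiency is nonnegative, the total number of old and new tuples never exceeds $2\Phi+2<(h-1)/g$. So the required tuples exist. The deficiency on this level increases by at most $1-(a_0-1)$.

Now let $j\ge1$. Continuing all new threads to level $j$ requires slots of certain types and values. These requirements form an order of any element retained on level $j-1$. That element lies in $X_{j-1}'$, so some $y\in X_j''$ fills the order, using a set $J$ of slots. Keep the elements of $X_j'$ that agree with $y$ on $J$.

If $s$ lies on this level and is still free, fix it by (D-2). Then apply (D-3) until the set is $\kappa_j$-spread. Each slot fixed in these last two steps starts a decoy thread. The deficiency on level $j$ increases by at most
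$$1+\theta(a_0+\dots+a_{j-1})-(a_j-1).$$

With $a=\sum_ja_j$, the weight increases by at most $2(L+1)+\theta La-a+a/2\le2(L+1)$. □

We shall also need to discard threads. For this purpose we introduce a game on a single level. Let $Y\subseteq\Omega_j^{\Sigma_j}$ be constant on $I^*$, let $f:Y\to\mathbb R$, let $0<\eta<1$, and put $\tau=\log_2(1/\eta)$.

The game for an element $x\in Y$ starts at the position $I=I^*$. Two players, Owner and Opponent, move alternately, with Owner first. Owner adds any set of slots to $I$, possibly empty, and Opponent adds one slot. Let $\alpha$ and $\beta$ be the total numbers of slots they have added.

After each move of Owner there must be a *witness*. This is a nonempty set $Z\subseteq Y$ that agrees with $x$ on $I$, is $2\kappa_j$-spread outside $I$, and satisfies
$$\min_Z f\ge f(x),\qquad d(Z,I)\le d(Y,I^*)+\tau+1+\theta\beta-\alpha. \tag{3.2}$$
Owner loses if there is no witness, and wins on completing a move with a witness and with $I=\Sigma_j$.

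**Lemma 3.4.** *Owner has a winning strategy for all but a fraction $\eta$ of the elements of $Y$.*

*Proof.* Suppose not. The game is finite, so Opponent has a winning strategy for each element of a set $D$ with $|D|\ge\eta|Y|$. We play against all these strategies at once, shrinking $D$ so that they produce the same play. Before each move of Owner, $D$ will be nonempty and constant on $I$, with
$$d(D,I)\le d(Y,I^*)+\tau+\theta\beta-\alpha.$$

Owner applies (D-3) until $D$ is $\kappa_j$-spread, and adds the slots so fixed. Take a median of $f$ on $D$. By (D-1), the elements at or above the median form a witness for every element at or below it. Keep the latter elements.

If $I\ne\Sigma_j$, keep among them those for which Opponent makes the most frequent reply, and fix that slot by (D-2). Together with the halving, this costs at most $\log_{\kappa_j}(2\sigma_j)\le\theta$, so the invariant is preserved.

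Eventually $I=\Sigma_j$. Owner has then beaten the strategy of each remaining element, a contradiction. □

A *half-space* is the set of inputs $x$ for which $w(x)$ violates a given linear inequality. Put $\omega=h/(4gA^2)$. A half-space $H$ is *thin* in a box if no admissible refinement of weight at most $\omega$ is contained in $H$. Thinness passes to refinements. The half-space of a harmless inequality is thin in every box.

**Lemma 3.5.** *Let $H$ be a half-space, let $(\rho,X)$ be a box of weight $\Phi$, and let $0<\eta<1$ and $\tau=\log_2(1/\eta)$. Suppose that $\Phi'=\Phi+(L+1)(\tau+1)\le\omega$. Then at least one of the following holds:*

1. *$H$ contains a regular refinement of weight at most $\Phi'$;*
2. *deleting at most a fraction $\eta$ of each $X_j$ gives a box in which $H$ is thin.*

*Proof.* Write $H=\{x:\sum_jf_j(x_j)>b\}$. On level $j$ consider the game defined by $X_j$, $I_j(\rho)$ and $f_j$. Delete the elements for which Owner has no winning strategy, and fix such a strategy for each of the others.

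Suppose that $H$ is not thin in the resulting box. Then $H$ contains an admissible refinement $B$ of that box of weight at most $\omega$. Make $B$ regular by Lemma 3.3.

We play the $L+1$ games, with positions $I_0,\dots,I_L$, and keep refining $B$ so that

- $B$ is regular;
- the play on level $j$ follows the strategy of every element of the factor $B_j$;
- every slot of $\bigcup_jI_j$ belongs to a thread of $B$.

A move of Owner is spelled out as a list of slots followed by an end mark. For each symbol in turn, keep the elements of $B_j$ that give the most frequent one. This retains at least a fraction $1/(\sigma_j+1)$, so $B_j$ is still $\kappa_j^2$-spread. Then apply Lemma 3.3 to the slot named, or to any slot in the case of an end mark. Each symbol adds at most $2L+3$ to the weight.

First Owner moves in every game. Then, as long as some thread of $B$ meets $\bigcup_jI_j$ without being contained in it, Opponent adds one of its missing slots and Owner replies in that game.

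Let $\alpha$ and $\beta$ now denote totals over all games. Opponent only adds slots of threads that Owner has entered, so $\beta\le(g+L)\alpha$. By (3.2) and nonnegativity of deficiency, at every moment
$$\alpha\le\Phi'+\theta\beta\le\omega+\alpha/2.$$
Thus the number of symbols is at most $\alpha+\beta+L+1\le3(g+L+1)\omega$. The weight of $B$ therefore stays below $A^2\omega=h/(4g)$. So Lemma 3.3 is always applicable, and the process stops.

At the end, $\bigcup_jI_j$ is the slot set of a record $\rho'\supseteq\rho$ with $|\rho'|\le|\rho|+\alpha$. Take any $x\in B$, and let $Z_j$ be the witness for $x_j$ at position $I_j$. Then $(\rho',\prod_jZ_j)$ is a regular refinement of $(\rho,X)$. Since $x\in H$, the first part of (3.2) shows that it lies in $H$. By the second part, its weight is at most $\Phi'+\alpha/2+\theta\beta-\alpha\le\Phi'$. □

**Theorem 3.1.** *For every gadget there is $c>0$ such that, for all large $h\equiv1\pmod g$ and every placement, each refutation of a finite system of harmless inequalities has size at least $2^{c\sqrt h}$.*

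*Proof.* Let the refutation have size $t$, and put
$$\eta=\frac1{2(t+N^3)},\qquad \tau=\log_2(1/\eta),\qquad \Delta=1+(L+1)(\tau+1).$$
We have $\Delta=O(\log t+\log h)$, and $\omega$ is proportional to $h$. So it suffices to derive a contradiction from
$$2+\Delta(\log_2t+1)\le\omega. \tag{3.3}$$

Let $t_\nu$ be the number of leaves below a tree node $\nu$. Call $\nu$ *reachable* if there is a regular box of weight at most $1+\Delta\log_2(t/t_\nu)$ in which the half-spaces of all inequalities present at $\nu$ are thin.

The root is reachable, using the empty record and all clean inputs. Indeed, at least a fraction $1-(g\sigma_L)^2/N\ge\frac12$ of the choices of $x_L$ are clean.

Take a reachable node $\nu$ with $t_\nu$ minimal, and its box. We shall apply Lemma 3.5 at most $t+N^3$ times, each time replacing the box by the one from the second alternative. Every factor thus keeps at least half of its elements. The box stays admissible and its weight grows by at most 1. By (3.3), the lemma is always applicable, with $\Phi'\le\omega-1$.

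Walk down from $\nu$, always to a child with the larger number of leaves. At each step apply Lemma 3.5 to the half-space $H$ of the inequality added to this child. Since $w(x)$ is integer, every input in $H$ satisfies the inequality of the other child, which has at most $t_\nu/2$ leaves. The first alternative would make that child reachable, contrary to minimality. So $H$ becomes thin. We arrive at a leaf all of whose inequalities have thin half-spaces.

The vectors $w(x)$ lie in an affine space of dimension less than $N^3$. By Helly's theorem and Farkas' lemma, some nonnegative combination of $l\le N^3$ inequalities of the leaf is violated by every $w(x)$. Let $H_1,\dots,H_l$ be their half-spaces, and let $G_i$ be the half-space of the $i$-th partial sum of the combination. Then $G_0=\emptyset$, $G_i\subseteq G_{i-1}\cup H_i$, and $G_l$ contains all inputs.

*Claim:* If a half-space contains at least half of a product $\prod_jZ_j$, then it contains a product that keeps at least a fraction $1/(2L+2)$ of each factor.

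*Proof:* Write the half-space as $\sum_jf_j(x_j)>b$. Let $b_j$ be the largest number such that $f_j\ge b_j$ on at least a fraction $1/(2L+2)$ of $Z_j$. Less than half of the product has $f_j>b_j$ for some $j$. Hence some point of the half-space has $f_j\le b_j$ for all $j$, which gives $\sum_jb_j>b$. The product of the sets $\{f_j\ge b_j\}$ proves the claim.

Now apply Lemma 3.5 to $G_1,\dots,G_l$ in turn. Suppose that the first alternative occurs for $G_i$. One of $G_{i-1}$ and $H_i$ contains half of the resulting regular box. By the claim and (D-1), it contains an admissible refinement of weight at most $\omega$, although it is thin. So each $G_i$ becomes thin.

But $G_l$ contains the current box, which is admissible and has weight at most $\omega$. This is the desired contradiction. □

**Remark:** In each application there is room for $\Omega(q)$ cells and packets. We take $h\equiv1\pmod g$ as large as this allows. As $N$ is a fixed power of $h$, there is $\varepsilon>0$ with $\min(h,c\sqrt h)\ge q^\varepsilon$ for all large $q$.

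## 4 The upper general clique inequalities

In this section, $F=F_U$ is fixed, $Q\subseteq V$ and $r=|Q|\bmod F$. When $V-Q$ is large, the upper general clique inequality reads
$$w(E(Q))\le\Big\lfloor\frac{|Q|}F\Big\rfloor\binom F2+\binom r2=\frac{|Q|(F-1)-r(F-r)}2. \tag{4.1}$$
Its validity for $\mathcal P^{k-way}(n,k)$ is due to Mitchell [15]. Özsoy and Labbé [16, Corollary 9.1] show that it defines a facet of this polytope exactly when $r\ne0$ and $F+2\le|Q|\le n-F-2$.

We start with a lattice version of an exchange argument used throughout [16]. For four distinct nodes, put
$$[a,a'\,|\,b,b']=\chi^{ab}-\chi^{a'b}-\chi^{ab'}+\chi^{a'b'}.$$
Let $\pi$ be a partition with $a,b$ in one subset, $a'$ in a second and $b'$ in a third. Obtain $\pi_a$ by switching $a$ and $a'$, $\pi_b$ by switching $b$ and $b'$, and $\pi_{ab}$ by doing both. Then
$$[a,a'\,|\,b,b']=(\pi-\pi_a)+(\pi_{ab}-\pi_b). \tag{4.2}$$

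**Lemma 4.1.** *Let $F\ge2$, and let $|W|\ge3F$ be a multiple of $F$. Every vector in $\mathbb Z^{E(W)}$ with all degrees zero is a sum of differences of partitions of $W$ into subsets of size $F$.*

*Proof.* Fix nodes $v_0,v_1,v_2$. A vector $[a,a'\,|\,b,v_0]$ transfers weight between two adjacent edges that avoid $v_0$, and otherwise changes only edges at $v_0$. Subtracting integer multiples of such vectors, we reach a vector supported on $\delta(v_0)\cup\{v_1v_2\}$. Its degrees are zero, so it vanishes. Now apply (4.2). □

**Lemma 4.2.** *Let $F\ge3$ and $0<r<F$, with $r(F-1)$ even. There is a gadget with $g=|K|=F$ and $|P|=r$ such that*

1. *all subsets of $z,y_1,\dots,y_L,y^*$ have size $F$, and*
2. *$u_1=\dots=u_g$, and this vector has degree $F-1$ on $P$ and degree 0 on $K$.*

*Proof.* Let $z$ have the single subset $K$, and choose $K'\subset K$ with $F-r$ nodes. On at least three nodes, any integer degrees with even sum are attained by an integer vector, as one sees using a star and one further edge. Since $r(F-r)$ is even, there is $\bar u\in\mathbb Z^{E(K)}$ with degree $-r$ on $K'$ and degree 0 elsewhere. Let each $u_i$ equal
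$$\chi^{E(P\cup K')}-\chi^{E(K')}+\bar u.$$

Let $y^*$ consist of the sets $P_i\cup K_i'$ and any partition of the other $rF$ nodes into sets of size $F$. The vector $y^*-y_{L+1}-\sum_iu_i'$ is supported on $E(W)$ and has all degrees zero. Since $|W|=F^2\ge3F$, Lemma 4.1 writes it as $(y_1-y_2)+\dots+(y_{L-1}-y_L)$. This is (2.1). □

**Lemma 4.3.** *Suppose that $u_1=\dots=u_g$ and that $z,y_1,\dots,y_L,y^*$ are sc-partitions. Then every inequality valid for $\mathcal R$ is harmless.*

*Proof.* Given an admissible box, we find a convex combination of its vectors $w(x)$ that lies in $\mathcal R$.

For $x_0,\tilde x_0\in X_0$, a *double order* is the union of an order of each, labelled in two separate copies of $\mathcal B$. There is a pair all of whose double orders are filled by elements of $X_1''$. Otherwise, selecting an unfilled double order for a uniformly random pair would contradict Lemma 3.1. Fix such a pair.

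Here $\mathcal B$ contains all tuples of distinct slots, and at least $h/2$ slots of level 0 are free. A uniformly random maximal family of disjoint free tuples covers each free slot with the same probability, which is at least $\frac12$. By sometimes replacing the family with the empty one, we make this probability exactly $\frac12$. Draw one such family for $x_0$ and one for $\tilde x_0$.

Let $x_1\in X_1''$ fill the resulting double order, which starts a rooted thread for each tuple. Start a decoy thread at every other free slot of level 1. Choose $x_2\in X_2''$ to continue all the new threads, start decoy threads at its other free slots, and proceed in this way to level $L$. Now every slot of positive level belongs to one thread. The threads use disjoint cells, because $x_L$ is clean.

Consider the expectation of
$$\tfrac12\,w(x_0,x_1,\dots,x_L)+\tfrac12\,w(\tilde x_0,x_1,\dots,x_L).$$
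Each free slot of level 0 is covered with probability $\frac12$ in each family. So this expectation equals that of $w^0$ plus the terms of all old and new threads.

In each outcome, the latter vector is a sum of vectors $\chi^{E(C)}$ with $C$ of permitted size. These sets cover each node outside the free packets exactly once. They cover each node of a free packet once on average. Their expected multiplicities therefore satisfy the constraints in (1.2). □

**Theorem 4.1.** *Fix $F_L\le F_U=F$. There is $\varepsilon>0$ such that the following holds for all large $q$. Suppose that $\mathcal P^{lu}\ne\emptyset$ and $\min(|Q|,n-|Q|)\ge q$.*

1. *If $r=0$, or $F$ is even and $r\in\{1,F-1\}$, then (4.1) has a proof of size $O(n^F)$ from (1.1).*
2. *Otherwise, every proof of (4.1) from $\mathcal R$ and all $q^\varepsilon$-local inequalities has size at least $2^{q^\varepsilon}$.*

*Proof.* (1) For $v\in Q$ put $e(v)=F-1-\sum_{v'\in Q-v}w_{vv'}$, which is nonnegative by (1.1). Inequality (4.1) says that $\sum_{v\in Q}e(v)\ge r(F-r)$. This settles the case $r=0$.

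In the other cases $r(F-r)=F-1$. Branch successively on $e(v)\le0$ or $e(v)\ge1$. If every $e(v)$ is zero, then $w(E(Q))=|Q|(F-1)/2$ is not an integer, and one more branching closes the node.

If $e(v)\ge1$, branch on the edges from $v$ to $Q$. A node is infeasible once $F-1$ of them equal 1, so this creates $O(n^{F-1})$ leaves. At each of the other leaves, $v$ and its neighbours in $Q$ form a set $C$ with $1\le|C|\le F-1$. The triangle inequalities force $e(v')=F-|C|$ for all $v'\in C$. The sum of the $e(v')$ is then at least $|C|(F-|C|)\ge F-1$, which closes the leaf.

(2) Here $F\ge3$. If $r(F-1)$ is even, put $r'=r$. Otherwise $F$ is even, $r$ is odd and $3\le r\le F-3$. In that case put $r'=r-1$, and set aside a subset made of one node of $Q$ and $F-1$ nodes outside $Q$. In both cases $0<r'<F$ and $r'(F-1)$ is even.

Place the cells and packets of the gadget of Lemma 4.2 for $r'$ inside $Q$. Since $h\equiv1\pmod F$, the rest of $Q$ can be divided into subsets of size $F$.

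If $F_L<F$, divide the rest of $V-Q$ into subsets of sizes $F$ and $F-1$. If $F_L=F$, the number of these nodes is congruent to $F-r'$, and $(F-r')(F-1)$ is even. We then treat them in the same way as $Q$, with the gadget for $F-r'$. The two gadgets have the same arity, and they have the same length after we insert pairs of equal partitions. We use their disjoint union as a single gadget.

For every input, each node of $Q$ that was not set aside has degree $F-1$ within $Q$. Hence $2\,w(x)(E(Q))$ equals $|Q|(F-1)$ if $r'=r$. It equals $|Q|(F-1)-(F-1)$ if $r'=r-1$, and in that case $F-1<r(F-r)$. So every $w(x)$ violates (4.1), and the negation of (4.1) is harmless.

The other inequalities are harmless by Lemmas 2.1 and 4.3. Theorem 3.1 and the remark following it complete the proof. □

When $F_L=F_U$, the relaxation $\mathcal R$ implies the degree equations, and hence the 2-star inequalities of [16]. It also implies all 2-partition and lower general clique inequalities, as noted in Sections 5 and 6. The cycle inequalities on $F+1$ nodes are local. Thus the other facet classes of [16] do not help, which we state separately.

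**Corollary 4.1.** *Fix an odd $F\ge3$. There is $\varepsilon>0$ such that the following holds for all large $n=kF$. If $n/3\le|Q|\le2n/3$ and $F\nmid|Q|$, then every proof of the facet (4.1) of $\mathcal P^{k-way}(n,k)$ from (1.1) has size at least $2^{n^\varepsilon}$. This remains true when all 2-partition, lower general clique and 2-star inequalities, and all cycle inequalities on $F+1$ nodes, are added.*

The same construction shows that the divisibility argument behind (4.1) is itself hard.

**Theorem 4.2.** *Fix $F_L=F_U=F\ge3$. There is $\varepsilon>0$ such that, for all large $n$ with $F\nmid n$ and $n(F-1)$ even, every refutation of (1.1), or of $\mathcal R$, has size at least $2^{n^\varepsilon}$.*

*Proof.* Use the gadget of Lemma 4.2 with $r=n\bmod F$. As $h\equiv1\pmod F$, the nodes outside the cells and packets can be divided into subsets of size $F$. Now apply Lemma 4.3 and Theorem 3.1. □

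**Remark:**

- The parity assumption is necessary. If $n(F-1)$ is odd, one branching on $w(E)$ refutes (1.1).
- The restriction to edge variables is essential. When $F_L=F_U$, one branching in the variables $\mu$ of (1.2) proves (4.1), which is then equivalent to $w(\delta(Q))\ge r(F-r)$. Write $a_C=|C\cap Q|$ and branch on whether $\sum_{a_C>r}\mu_C\le\lfloor|Q|/F\rfloor$. Since $\sum_Ca_C\mu_C=|Q|$, one child has $\sum_{a_C\le r}a_C\mu_C\ge r$ and the other has $\sum_{a_C>r}(F-a_C)\mu_C\ge F-r$. In both, $w(\delta(Q))=\sum_Ca_C(F-a_C)\mu_C\ge r(F-r)$.

## 5 2-Partition inequalities

For disjoint $S,T\subseteq V$ with $0<|S|<|T|$, the 2-partition inequality is
$$w(E(S,T))-w(E(S))-w(E(T))\le|S|. \tag{5.1}$$
Grötschel and Wakabayashi [11] prove that it defines a facet of $\mathcal P(n)$. A subset with $a$ nodes in $S$ and $b$ nodes in $T$ contributes $a-(b-a)(b-a-1)/2\le a$ to the left hand side. Hence (5.1) holds on $\mathcal R$, and a partition is tight exactly when $b-a\in\{0,1\}$ for all its subsets [16, Lemma 7.1].

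For $\mathcal P(n)$, the formulation (1.1) reduces to the bounds and the triangle inequalities, all of which are 3-local.

**Theorem 5.1.** *There is $\varepsilon>0$ such that the following holds for all large $q$. If $|S|\ge q$ and $|T|-|S|\ge q$, then every proof of (5.1) from the $q^\varepsilon$-local inequalities of $\mathcal P(n)$ has size at least $2^{q^\varepsilon}$.*

*Proof.* Take $g=2$ and $P=\emptyset$. Let $K=\{s,t,t'\}$, with $s$ in $S$ and $t,t'$ in $T$, and let $z$ have the single subset $K$. Put $u_1=-\chi^{tt'}$, $u_2=\chi^{tt'}$ and $y^*=y_{L+1}$. To obtain (2.1) with all $y_j$ tight, we must write $\chi^{t_1t_1'}-\chi^{t_2t_2'}$ as a sum of differences of tight partitions of $W$.

Let $b,b'$ be distinct nodes of $W\cap T$. Pair $s_2$ with a third node of $W\cap T$ and leave the fourth alone. Each of
$$\{s_1,b,b'\},\qquad \{s_1,b\},\{b'\},\qquad \{s_1,b'\},\{b\}$$
completes this to a tight partition. So $\chi^{bb'}+\chi^{s_1b'}$ and $\chi^{s_1b}-\chi^{s_1b'}$ are differences of tight partitions. The required expression is
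$$(\chi^{t_1t_1'}+\chi^{s_1t_1'})-(\chi^{t_2t_2'}+\chi^{s_1t_2'})+(\chi^{s_1t_2'}-\chi^{s_1t_1'}).$$

Place $N\le q$ cells. Pair each remaining node of $S$ with a remaining node of $T$, and make all other nodes singletons. Then $w^0$ is tight, and the vectors $y_j-y_{j+1}$ do not change the left hand side of (5.1).

As $h$ is odd, one more slot carries $u_1$ than $u_2$. So the left hand side equals $|S|+1$ at every $w(x)$, and the negation of (5.1) is harmless. Lemma 2.1 and Theorem 3.1 give the result. □

## 6 The lower general clique inequalities

In this section, $F_L=F_U=F$, $n=kF$ and $|Q|=pk+\ell$ with $p\ge1$ and $0<\ell<k$. The lower general clique inequality is
$$w(E(Q))\ge(k-\ell)\binom p2+\ell\binom{p+1}2. \tag{6.1}$$
It is due to Chopra and Rao [3]. Özsoy and Labbé [16, Theorem 8.3] show that it defines a facet of $\mathcal P^{k-way}(n,k)$ exactly when $p\le F-2$.

Inequality (6.1) is the sum over the subsets $C$ of $\binom a2\ge pa-\binom{p+1}2$, where $a=|C\cap Q|$. So it holds on $\mathcal R$, and a partition is tight exactly when every subset has $p$ or $p+1$ nodes in $Q$.

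**Theorem 6.1.** *Fix $F\ge3$. There is $\varepsilon>0$ such that the following holds for all large $q$. If $1\le p\le F-2$ and $q\le\ell\le k-q$, then every proof of (6.1) from (1.1) and the $q^\varepsilon$-local inequalities of $\mathcal P^{k-way}(n,k)$ has size at least $2^{q^\varepsilon}$.*

*Proof.* Take $g=2$ and $P=\emptyset$. Let $z$ consist of two subsets of size $F$, with $p$ and $p+1$ nodes in $Q$, and let $K$ be their union. Choose distinct $a,b\in K\cap Q$ and distinct $a',b'\in K-Q$. Put $u_2=-u_1=[a,a'\,|\,b,b']$ and $y^*=y_{L+1}$. Then
$$-u_1'-u_2'=[a_1,a_2\,|\,b_1,b_1']-[a_1',a_2'\,|\,b_1,b_1']+[b_1,b_2\,|\,a_2,a_2']-[b_1',b_2'\,|\,a_2,a_2'].$$

In each bracket, the first two nodes lie on the same side of $Q$, the third lies in $Q$ and the fourth does not. Since $2\le p+1\le F-1$, there is a tight partition of $W$ in which

- the first and third nodes share a subset with $p+1$ nodes in $Q$;
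- the fourth node lies in a subset with $p$ nodes in $Q$;
- the second node lies in yet another subset.

All four partitions in (4.2) are then tight. So (2.1) holds with tight partitions $y_j$.

Place $N\le q$ cells and complete them to a tight sc-partition $w^0$. Every $w(x)$ satisfies the degree equations. Since one more slot carries $u_1$ than $u_2$, every $w(x)$ violates (6.1) by exactly 1. The remaining inequalities are local, so Lemma 2.1 and Theorem 3.1 apply. □
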